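# A SHORT PROOF OF FULL CONVERGENCE OF THE STEEPEST DESCENT METHOD WITH INEXACT LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a convex, continuously differentiable function on $\mathbf{R}^n$ which has a minimizer. Burachik, Graña Drummond, Iusem and Svaiter showed that the steepest descent sequence converges to a minimizer of $f$ under two stepsize rules. One rule uses a known Lipschitz constant of the gradient, and the other is a backtracking procedure which needs no Lipschitz condition. We give a self-contained proof of their theorem from two short computations, one for accepted steps and one for rejected steps. It uses no infinite series, no quasi-Fejér lemma and no implicit function theorem.

**Keywords:** Convex programming, steepest descent method, backtracking, Lyapunov function.

**AMS Classification numbers:** 90C25, 90C30.

## §1 Introduction

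The classical theory of the steepest descent method shows that cluster points of the iterates are stationary. It leaves open whether a cluster point exists, and whether there is only one. For a convex, continuously differentiable objective with a minimizer, both questions were settled in [**5**] for the two stepsize rules recalled in §2: the whole sequence converges to a minimizer, even if the level sets are unbounded.

The proof in [**5**] has two parts. In the first, the squared lengths of the steps are shown to be summable, and a theorem on quasi-Fejér sequences yields convergence. In the second, the limit is shown to be optimal. For the backtracking rule, this requires constructing the largest acceptable stepsize, proving its continuity with an implicit function theorem, and comparing it with the stepsize actually chosen.

The closest later work is that of Kiwiel and Murty [**7**], whose proof is the simplest one of this theorem known to us. They allow quasiconvex objectives and cover both rules by one set of conditions. They need no implicit function, but they still establish stationarity of arbitrary cluster points, summability of the squared steps, and a quasi-Fejér estimate on the tails of that series. (We describe [**7**] from memory and from the account in [**3**, §7.1].) Quasi-Fejér convergence is also the basis of the extensions in [**6**] and [**9**].

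Our purpose is to reduce the proof to two facts:

- An accepted step does not increase a certain function $V_z$, which dominates the squared distance to $z$. Taking for $z$ first a minimizer and then a cluster point gives convergence.
- Vanishing stepsizes can be rejected along a convergent sequence of points only if its limit is stationary. Applied to a constant sequence, this shows that backtracking stops. Applied to the iterates, it shows that their limit is optimal.

The first fact replaces the series and the quasi-Fejér lemma. The second is needed only for sequences already known to converge, so no subsequences or cases for the stepsizes arise. The Lipschitz rule turns out to be a special case of the backtracking rule and needs no convergence proof of its own.

The individual devices are not new. The estimate behind the first fact combines Propositions 2 and 4(i) of [**5**], and proving convergence before optimality also follows [**5**]. Monotonicity of a squared distance plus a multiple of the objective appears, for a related method, in [**10**, §5], and may well be older. Passing to the limit in a rejected test is the standard way to analyze Armijo's rule [**1**]; see [**4**, Proposition 1.2.1]. A common treatment of both rules is in [**7**]. Our contribution is the economy of the complete argument, which occupies §§3–5 and quotes none of these results.

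## §2 The Algorithms

Throughout, $f:\mathbf{R}^n\to\mathbf{R}$ is convex and continuously differentiable, and has at least one minimizer. Starting from any $x^0\in\mathbf{R}^n$, both algorithms set

$$x^{k+1}=x^k-\lambda_k\nabla f(x^k). \tag{1}$$

**Algorithm A.** Here, and only here, $\nabla f$ is assumed Lipschitz continuous with constant $L>0$. Given $\delta_1,\delta_2>0$ with $\frac L2\delta_1+\delta_2<1$, the stepsizes are any numbers with

$$\delta_1\le\lambda_k\le\frac2L(1-\delta_2). \tag{2}$$

**Algorithm B.** The data are numbers $0<a\le b$ and a function $\psi:[0,\infty)\to\mathbf{R}$ with the following properties:

B1) $\psi$ is convex and continuously differentiable;

B2) $\psi(0)=0$ and $\psi'(0)<1$;

B3) $\liminf_{t\to0^+}\psi(t)/t^2>0$.

Call $t>0$ *acceptable at* $x$ if

$$f(x-t\nabla f(x))\le f(x)-\psi(t)\|\nabla f(x)\|^2, \tag{3}$$

and *rejected at* $x$ otherwise. At iteration $k$, choose any $t_0\in[a,b]$, possibly depending on $k$. Then $\lambda_k$ is the first of $t_0,\ t_0/2,\ t_0/4,\dots$ which is acceptable at $x^k$.

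In [**5**], $t_0$ is taken in the interior of such an interval, so that version is included.

## §3 Preliminary Results

By B3, $\psi(t)$ is positive and $t^2/\psi(t)$ is bounded for small $t>0$. Since $\psi$ is convex and $\psi(0)=0$, it is positive for all $t>0$. By continuity, there is therefore $c>0$ such that $t^2\le c\,\psi(t)$ on $(0,b]$. Define

$$V_z(x)=\|x-z\|^2+c\,\big(f(x)-f(z)\big).$$

**Proposition 1.** *Let $t\in(0,b]$ be acceptable at $x$, and let $x^+=x-t\nabla f(x)$. If $f(z)\le f(x)$, then $V_z(x^+)\le V_z(x)$.*

**Proof:** Put $g=\nabla f(x)$. Convexity gives $\langle g,z-x\rangle\le f(z)-f(x)\le0$. Hence, by the choice of $c$ and by (3),

$$\|x^+-z\|^2-\|x-z\|^2=2t\langle g,z-x\rangle+t^2\|g\|^2\le c\,\psi(t)\|g\|^2\le c\,\big(f(x)-f(x^+)\big).\qquad∎$$

## §4 Analysis of the backtracking procedure

By the fundamental theorem of calculus, (3) is equivalent to

$$\int_0^1\big\langle\nabla f\big(x-st\nabla f(x)\big),\nabla f(x)\big\rangle\,ds\ \ge\ \frac{\psi(t)}{t}\,\|\nabla f(x)\|^2. \tag{4}$$

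**Proposition 2.** *If $y^j\to y$, $t_j\to0^+$, and $t_j$ is rejected at $y^j$ for all $j$, then $\nabla f(y)=0$.*

**Proof:** Inequality (4) fails at each $(x,t)=(y^j,t_j)$. By continuity of $\nabla f$, the integrand tends to $\|\nabla f(y)\|^2$ uniformly in $s$. In the limit, $\|\nabla f(y)\|^2\le\psi'(0)\|\nabla f(y)\|^2$. Since $\psi'(0)<1$, we get $\nabla f(y)=0$. ∎

**Corollary.** *i) The backtracking in Algorithm B always stops.*

*ii) Every run of Algorithm A is a run of Algorithm B, with $\psi(t)=\delta_2t$ and $[a,b]$ the interval in (2).*

**Proof:** i) If all $t_0/2^j$ were rejected at $x$, Proposition 2 with $y^j=x$ would give $\nabla f(x)=0$. But then (3) holds for every $t$.

ii) This $\psi$ satisfies B1–B3, because $0<\delta_2<1$. By the Lipschitz condition, the integrand in (4) is at least $(1-Lst)\|\nabla f(x)\|^2$. So the integral is at least $(1-Lt/2)\|\nabla f(x)\|^2$, and (4) holds for every $t$ in the interval (2). Thus the first trial $t_0=\lambda_k$ is accepted. ∎

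## §5 Convergence Analysis

**Theorem** ([**5**, Theorem 3])**.** *Let $f:\mathbf{R}^n\to\mathbf{R}$ be convex and continuously differentiable, with at least one minimizer. Every sequence generated by Algorithm B converges to a minimizer of $f$. The same holds for Algorithm A when $\nabla f$ is Lipschitz continuous with constant $L$.*

**Proof:** By the Corollary, we need only consider Algorithm B. By (3), $\{f(x^k)\}$ is nonincreasing. If $f(z)\le f(x^k)$ for all $k$, then Proposition 1 gives

$$\|x^m-z\|^2\le V_z(x^m)\le V_z(x^k)\qquad\text{for all } m\ge k. \tag{5}$$

Taking for $z$ a minimizer and $k=0$, we see that $\{x^k\}$ is bounded, so it has a cluster point $x^*$. By monotonicity and continuity, $f(x^*)\le f(x^k)$ for all $k$, so (5) also holds with $z=x^*$. Its right-hand side then tends to $V_{x^*}(x^*)=0$ along a subsequence. Hence $x^m\to x^*$.

Suppose that $\nabla f(x^*)\ne0$. Then

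$$\lambda_k=\frac{\|x^{k+1}-x^k\|}{\|\nabla f(x^k)\|}\longrightarrow0 .$$

For large $k$ we thus have $\lambda_k<a$, so $\lambda_k$ was not the first trial and $2\lambda_k$ was rejected at $x^k$. Proposition 2 gives $\nabla f(x^*)=0$, a contradiction. Therefore $\nabla f(x^*)=0$, and $x^*$ is a minimizer by convexity. ∎

## §6 Final Remarks

Convexity of $f$ was used twice: in the last sentence of §5, and in Proposition 1 through the implication

$$f(z)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),z-x\rangle\le0 .$$

This implication also holds for differentiable quasiconvex $f$, since then $f(x+s(z-x))\le f(x)$ for $s\in[0,1]$. So, for a continuously differentiable quasiconvex $f$ with a minimizer, the same proof gives convergence to a stationary point, a result due to Kiwiel and Murty [**7**]. A pseudoconvex function on $\mathbf{R}^n$ is quasiconvex, and its stationary points are minimizers [**8**]. Hence the pseudoconvex extension announced in [**5**, §6] follows as well.

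Finite dimension was used only to extract the cluster point $x^*$. For weak convergence of related line search methods in Hilbert spaces, under uniform continuity assumptions on the gradient, see [**2**] and [**9**].

## REFERENCES

[1] L. Armijo, Minimization of functions having Lipschitz continuous first partial derivatives, *Pacific Journal of Mathematics*, 1966, 16, p. 1–3.

[2] J.Y. Bello Cruz, T.T.A. Nghia, On the convergence of the forward-backward splitting method with linesearches, arXiv:1501.02501.

[3] G.C. Bento, J.X. da Cruz Neto, P.R. Oliveira, Convergence of inexact descent methods for nonconvex optimization on Riemannian manifolds, arXiv:1103.4828.

[4] D.P. Bertsekas, *Nonlinear Programming*, 2nd edition. Athena Scientific, Belmont, 1999.

[5] R. Burachik, L.M. Graña Drummond, A.N. Iusem, B.F. Svaiter, Full convergence of the steepest descent method with inexact line searches, *Optimization*, 1995, 32, p. 137–146.

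[6] A.N. Iusem, On the convergence properties of the projected gradient method for convex optimization, *Computational and Applied Mathematics*, 2003, 22, p. 37–52.

[7] K.C. Kiwiel, K. Murty, Convergence of the steepest descent method for minimizing quasiconvex functions, *Journal of Optimization Theory and Applications*, 1996, 89, p. 221–226.

[8] O.L. Mangasarian, Pseudo-convex functions, *SIAM Journal on Control*, 1965, 3, p. 281–290.

[9] S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, arXiv:1605.00952.

[10] Q. Sun, X. Zhao, J. Wang, Three-point step size gradient method with relaxed generalized Armijo step size rule, arXiv:2206.06631.
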